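# A Direct Proof of the Two-Party Reduction for Incentive Compatible Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—A party to a joint data analysis may submit false data, recover the true result for itself, and leave the others with a wrong one. Functions that admit no such attack are called deterministically noncooperatively computable (DNCC). Kantarcioglu and Jiang considered tasks in which the inputs of all parties but one can be merged into a single input. They proved that such a task is DNCC against all proper coalitions, for every number of parties, exactly when its two-party version is DNCC. We give a direct proof of a few lines, which constructs no cheating strategy and treats coalitions of all sizes alike. We also determine what the equivalence becomes when the number of parties is fixed, and we give short proofs of their test for DNCC and of three of their applications.

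**Index Terms**—Noncooperative computation, collusion, incentive compatibility

## 1 Introduction

Competitors often gain from analyzing their data together. Secure multiparty computation (SMC) [4], [10] lets them do so without exposing their records, but each participant still chooses what to submit. Whether a false submission pays off depends on the function being computed.

**Example 1.1.** Three banks hold balances $v_1,v_2,v_3\in\mathbb R$, and the first two collude. If the task is to compute $v_1+v_2+v_3$, the pair can overstate its total by 100 and subtract 100 from the answer. Only the third bank is misled. If the task is to decide whether $v_1+v_2+v_3\ge0$, the same lie backfires: on hearing "yes," the pair cannot tell whether its own lie produced that answer.

With $n$ parties there are exponentially many coalitions to examine. The main structural theorem of Kantarcioglu and Jiang [6, Theorem 3.2] removes this burden for tasks in which any $n-1$ inputs can be merged into one, as the balances above can be by addition. For these tasks, it is enough to study two parties.

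### 1.1 Our Contributions

We prove that theorem directly from the definition, for arbitrary input and output sets (Theorem 3.2). The idea is to look at one honest party instead of the coalition. A coalition recovers the true result when a certain identity between functions holds. Once every input except that of one honest party is fixed, this identity is already a statement about the two-party function.

The only earlier proof known to us is the one in [6], which converts a coalition's attack into a two-party attack and verifies the conversion. That proof is itself short. Ours needs neither the conversion nor the verification, and it uses no lemma.

The equivalence in [6] ranges over all $n$. We show that for a single $n$, one direction can fail, and that it is restored by restricting the second party to inputs that arise from merging (Theorem 3.3). We also prove the other general theorem of [6], a test for DNCC (Theorem 3.1), although we claim no novelty for that argument.

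Section 2 reviews earlier work and the model. Section 3 contains the general theorems. Section 4 applies them to means and threshold tests over unbounded real data, and treats two-party dot products of nonzero binary vectors. Section 5 concludes.

## 2 Related Work and Background

### 2.1 Incentives in Privacy-Preserving Data Analysis

Shoham and Tennenholtz [9] introduced noncooperative computation and characterized the Boolean functions that admit it. McGrew, Porter, and Shoham [7] added further motives for the parties, and Ashlagi, Klinger, and Tennenholtz [1] studied deviations by groups. Halpern and Teague [5] considered how rational parties can compute without a trusted center. Brânzei, Orlandi, and Yang [2] designed mechanisms that may give different answers to different parties.

The closest work is [6]. The coalition model used below, the reduction theorem, the idea of merging $n-1$ inputs, and the results reproved in Section 4 all come from that paper.

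The argument for Theorem 3.1 is the standard criterion for one function to factor through another. One direction appears as equation (1) of [6] and, in an interactive model, as Lemma 5 of Gafni and Tennenholtz [3]. A thesis [8], of which we have seen only the abstract, also announces an extension of the Boolean theory to general functions. None of our proofs relies on a result of these works.

### 2.2 Noncooperative Computation

Let $D$ and $R$ be nonempty sets, let $n\ge2$, and let $f:D^n\to R$. Each party reports an input to a trusted center, which announces the value of $f$ on the reports. A party wants above all to learn the true value, and secondarily to keep it from the others.

For a coalition $S\subset\{1,\dots,n\}$, we write $f(a,x)$ for the value of $f$ when $S$ holds $a\in D^S$ and the remaining parties hold $x$. A *strategy* for $S$ consists of a reporting map $t_S:D^S\to D^S$ and a recovery map $g_S:R\times D^S\to R$.

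**Definition 2.1 ([6, Definition 3.1]; [9] for $t=1$).** *For $t<n$, the function $f$ is $(n,t)$-DNCC if, for every $S$ with $|S|\le t$, every strategy $(t_S,g_S)$, and every $a\in D^S$, one of the following holds:*

- *$g_S(f(t_S(a),x),a)\ne f(a,x)$ for some $x$;*
- *$f(t_S(a),x)=f(a,x)$ for all $x$.*

*Without parameters, DNCC means $(n,1)$-DNCC.*

For a given $a$, the strategy enters only through the report $b=t_S(a)$ and the map $g=g_S(\cdot,a)$, and every pair $(b,g)$ comes from some strategy. So the definition says that for all $|S|\le t$, all $a,b\in D^S$, and all $g:R\to R$,

$$
f(a,\cdot)=g\circ f(b,\cdot)\quad\Longrightarrow\quad f(a,\cdot)=f(b,\cdot). \tag{1}
$$

In words, a lie that can always be undone never changes the result.

## 3 Characteristics of DNCC Functions

We begin with a single dishonest party. The "if" part of the next statement is [6, Theorem 3.1], with $a=v_i$ and $b=t_i(v_i)$.

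**Theorem 3.1.** *A function $f:D^n\to R$ is DNCC if and only if, for every party and every two inputs $a,b$ of that party, either $f(a,\cdot)=f(b,\cdot)$ or there are inputs $x,y$ of the other parties with*

$$
f(b,x)=f(b,y),\qquad f(a,x)\ne f(a,y),\qquad f(b,x)\ne f(a,x).
$$

**Proof.** If $f(a,\cdot)=g\circ f(b,\cdot)$, then $f(b,x)=f(b,y)$ forces $f(a,x)=f(a,y)$. This excludes the second alternative, so the stated condition implies (1).

Conversely, let $f$ be DNCC and $f(a,\cdot)\ne f(b,\cdot)$. The rule $f(b,x)\mapsto f(a,x)$ is not well defined, since any extension of it to $R$ would violate (1). Hence some $x,y$ satisfy the first two relations. The common value $f(b,x)=f(b,y)$ differs from at least one of $f(a,x)$ and $f(a,y)$. Exchanging $x$ and $y$ if necessary gives the third relation. □

### 3.1 Collusion and the Two-Party Case

Write $v_{-i}$ for the tuple $v$ without its $i$th entry. We say that $f:D^n\to R$ *merges to* $h:D^2\to R$ if there is a map $w:D^{n-1}\to D$ such that

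$$
f(v)=h\bigl(v_i,w(v_{-i})\bigr)\qquad\text{for all } i \text{ and all } v\in D^n. \tag{2}
$$

In [6], one letter denotes a task for every number of parties. We write $f_n$ for its $n$-party version, so the hypothesis of [6, Theorem 3.2] is that $f_n$ merges to $f_2$. Part (b) below is that theorem.

**Theorem 3.2 (Main theorem).**

*(a) If $f:D^n\to R$ merges to a $(2,1)$-DNCC function $h$, then $f$ is $(n,n-1)$-DNCC.*

*(b) Suppose that $f_n:D^n\to R$ merges to $f_2$ for every $n\ge2$. Then $f_n$ is $(n,n-1)$-DNCC for every $n\ge2$ if and only if $f_2$ is $(2,1)$-DNCC.*

**Proof.** (a) Let $|S|\le n-1$ and $f(a,\cdot)=g\circ f(b,\cdot)$. Pick $i\notin S$, and fix arbitrary inputs for any other parties outside $S$. As functions of the one remaining input $v_i$, the maps $f(a,\cdot)$ and $f(b,\cdot)$ are, by (2), $h(\cdot,c)$ and $h(\cdot,c')$ for some $c,c'\in D$. Thus $h(\cdot,c)=g\circ h(\cdot,c')$, and (1) for the second party of $h$ gives $h(\cdot,c)=h(\cdot,c')$. Since the fixed inputs were arbitrary, $f(a,\cdot)=f(b,\cdot)$.

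(b) One direction is (a), and the other is the case $n=2$. □

The proof uses (2) for one index at a time, so it remains valid if $w$ depends on $i$. Table 1 compares it with the original proof.

**TABLE 1. The Two Proofs of the Reduction**

| Step in [6] | In the proof above |
|---|---|
| Negate the definition to obtain an attack and an input on which it misleads | Not needed |
| Assume $\lvert S\rvert=n-1$ without loss of generality | All sizes are treated alike |
| Build a two-party reporting map and recovery map | Not needed |
| Verify recovery by five equalities, using the merged input in either argument | One substitution of (2) |
| Verify separately that the new attack still misleads | Not needed |

The second step is asserted without proof in [6], and it takes a little care. Suppose three parties compute the AND of their bits. Party 1, holding $0$, can attack by reporting $1$. If party 2 is added to the coalition with truthful input $0$, the attack no longer misleads anyone. The inputs of the added members must therefore be taken from a case in which the original attack misleads. Our proof covers all values of these inputs, so no such choice arises.

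### 3.2 A Fixed Number of Parties

As in [6], the "only if" direction of Theorem 3.2(b) is obtained by taking $n=2$. It cannot be strengthened to a statement about an arbitrary single $n$.

**Example 3.1.** Let $D$ be the positive integers. Let $f_n(v)=1$ if $\sum_i v_i\ge3$, and $f_n(v)=0$ otherwise. Each $f_n$ merges to $f_2$ by addition. The function $f_3$ is constant, hence $(3,2)$-DNCC. However, $f_2(2,\cdot)=g\circ f_2(1,\cdot)$ for $g\equiv1$, while $f_2(2,1)\ne f_2(1,1)$. So $f_2$ is not $(2,1)$-DNCC.

The only obstacle is that $w$ may miss part of $D$. To state this, note that Definition 2.1 and (1) apply unchanged when the parties have different input sets.

**Theorem 3.3.** *Fix $n\ge2$, assume (2), and let $W$ be the image of $w$. Then $f$ is $(n,n-1)$-DNCC if and only if the restriction of $h$ to $D\times W$ is $(2,1)$-DNCC.*

**Proof.** In the proof of Theorem 3.2(a), both $c$ and $c'$ lie in $W$. This gives the "if" part.

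Now let $f$ be $(n,n-1)$-DNCC, and write $f(z,u)=h(z,w(u))$, where $z$ is the input of party 1. The functions $h(\cdot,c)$ with $c\in W$ are exactly the functions $f(\cdot,u)$. So (1) for the coalition $\{2,\dots,n\}$ is (1) for the second party of the restriction.

For the first party, suppose $h(a,\cdot)=g\circ h(b,\cdot)$ on $W$. Composing with $w$ gives $f(a,\cdot)=g\circ f(b,\cdot)$. By (1) for the coalition $\{1\}$, we get $f(a,\cdot)=f(b,\cdot)$, that is, $h(a,\cdot)=h(b,\cdot)$ on $W$. □

## 4 Analyzing Data Analysis Tasks

Form (1) also shortens the three basic positive results of [6]. In each case the two-party function $h$ is symmetric, so it suffices to check (1) for the first party.

### 4.1 Means over Horizontally Partitioned Data

If party $i$ holds a private number $C_i$ of records with sum $Y_i$, the pooled mean is the following ratio.

**Theorem 4.1 ([6, Example 3.2 and Section 4.3.1]).** *For inputs $(Y_i,C_i)$ ranging over all of $\mathbb R^d\times\mathbb Z^+$, the function $\sum_iY_i/\sum_iC_i$ is $(n,n-1)$-DNCC.*

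**Proof.** Inputs merge by addition, so by Theorem 3.2 we may take $n=2$. Suppose $h((Y,C),\cdot)=g\circ h((Y',C'),\cdot)$. For $u\in\mathbb R^d$ and $k\in\mathbb Z^+$, evaluation at $((C'+k)u-Y',\,k)$ gives

$$
g(u)=\frac{Y-Y'+(C'+k)u}{C+k}.
$$

Letting $k\to\infty$ shows that $g(u)=u$, so (1) holds. □

### 4.2 Association Rule Mining

For horizontally partitioned data, [6] models the test for a frequent item set by the sign of a sum of real numbers.

**Theorem 4.2 ([6, Theorem 4.8]).** *For inputs $Y_i$ ranging over all of $\mathbb R$, the $\{0,1\}$-valued predicate $\sum_iY_i\ge0$ is $(n,n-1)$-DNCC.*

**Proof.** Inputs again merge by addition, so take $n=2$. Suppose $h(a,y)=g(h(b,y))$ for all $y$. A large positive $y$ gives $g(1)=1$, and a large negative $y$ gives $g(0)=0$. So (1) holds. □

For vertically partitioned data, a support count is a dot product of binary vectors.

**Theorem 4.3 ([6, Theorem 4.9]).** *The dot product of two nonzero vectors in $\{0,1\}^k$ is $(2,1)$-DNCC.*

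**Proof.** Identify the vectors with nonempty subsets of $U=\{1,\dots,k\}$, and suppose $|A\cap X|=g(|B\cap X|)$ for every nonempty $X$. Taking $X=U$ and $X=B$ gives $|A|=g(|B|)=|A\cap B|$, so $A\subseteq B$. Taking $X=\{j\}$ with $j\in B$ gives $|A\cap\{j\}|=g(1)$, so $A$ contains all of $B$ or none of it. As $A$ is nonempty, $A=B$, and (1) holds. □

## 5 Conclusion and Future Work

The DNCC property says that one identity between functions implies another. Such an implication can be checked with all inputs but one held fixed. For tasks whose inputs can be merged, this observation is the whole proof of the two-party reduction.

The argument depends on the requirement that a coalition recover the exact result for every input of the honest parties. It does not cover coalitions that accept a small probability of error, since an error that is small on average can be large once some inputs are fixed. Finding conditions for a similar reduction in that setting is a natural next step.

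## References

[1] I. Ashlagi, A. Klinger, and M. Tennenholtz, "K-NCC: Stability Against Group Deviations in Non-Cooperative Computation," *Proc. Third Int'l Conf. Internet and Network Economics*, pp. 564-569, 2007.

[2] S. Brânzei, C. Orlandi, and G. Yang, "Sharing Information with Competitors," arXiv:1809.10637, 2018.

[3] Y. Gafni and M. Tennenholtz, "Long-term Data Sharing under Exclusivity Attacks," arXiv:2201.09137, 2022.

[4] O. Goldreich, S. Micali, and A. Wigderson, "How to Play Any Mental Game," *Proc. 19th ACM Symp. Theory of Computing*, pp. 218-229, 1987.

[5] J. Halpern and V. Teague, "Rational Secret Sharing and Multiparty Computation: Extended Abstract," *Proc. 36th ACM Symp. Theory of Computing*, pp. 623-632, 2004.

[6] M. Kantarcioglu and W. Jiang, "Incentive Compatible Privacy-Preserving Data Analysis," *IEEE Trans. Knowledge and Data Eng.*, 2013, doi:10.1109/TKDE.2012.61.

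[7] R. McGrew, R. Porter, and Y. Shoham, "Towards a General Theory of Non-Cooperative Computation," *Proc. Conf. Theoretical Aspects of Rationality and Knowledge (TARK IX)*, 2003.

[8] "Non-Cooperatively Computable Functions," master's thesis, Bonn-Aachen Int'l Center for Information Technology, abstract at https://cosec.bit.uni-bonn.de/students/theses/theses-completed/ncc/.

[9] Y. Shoham and M. Tennenholtz, "Non-Cooperative Computation: Boolean Functions with Correctness and Exclusivity," *Theoretical Computer Science*, vol. 343, pp. 97-113, 2005.

[10] A.C. Yao, "Protocols for Secure Computations," *Proc. 23rd IEEE Symp. Foundations of Computer Science*, pp. 160-164, 1982.
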